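# A Minimax Analysis of Entropy-Regularized Q-function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether entropy regularization makes the optimal Q-function of a discounted Markov decision process easier to estimate in the worst case. Consider $S$ states, $A$ actions, horizon $H=(1-\gamma)^{-1}$ and temperature $\lambda$. We show that the largest asymptotic variance of averaged entropy-regularized Q-learning has order $H^2+H^3/\kappa$, where $\kappa\asymp1+\lambda\log(1+A/\lambda)$. The same quantity determines the minimax sample complexity under synchronous sampling. Under adaptive sampling, the minimax number of samples for accuracy $\varepsilon$ is $SAH^3/(\varepsilon^2\min\{A,H,1+\lambda H/\varepsilon\})$, up to logarithmic factors. Synchronous sampling, which is optimal without regularization, can therefore lose a factor $\min\{A,H\}$. Both rates extend to policy learning with $\varepsilon$ replaced by $\sqrt{\varepsilon(\varepsilon+\lambda)}$.

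## 1 INTRODUCTION

Estimating the optimal Q-function of a Markov decision process (MDP) from a generative model takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples in the worst case (Azar et al., 2013). This rate is attained by synchronous sampling, which queries every state-action pair equally often. Li et al. (2023) showed that, under a Lipschitz condition, Q-learning with Polyak-Ruppert averaging is asymptotically efficient in this setting. The factor $H^3$ is the worst case of its asymptotic variance.

Li et al. also showed that entropy regularization removes the need for the Lipschitz condition. The limiting covariance then becomes a different matrix $\widetilde{\mathrm{Var}}_Q$, whose worst case they do not examine. There is a reason to expect it to be smaller. A randomized policy spreads its visits over many actions, and the sampling errors of different actions are independent. This leads to our question: *how large can $\widetilde{\mathrm{Var}}_Q$ be, and how much of the factor $H^3$ does regularization remove?*

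The best existing bounds show no such saving. The sharpest is due to Liu (2026), who obtains the rate $SAH^3/(\varepsilon\max\{\varepsilon,\lambda\})$ for regularized policy learning. There the temperature improves the dependence on $\varepsilon$, while the factor $SAH^3$ remains.

We determine the saving at every temperature. Define
$$\kappa=\lambda\log\big(1+A(e^{1/\lambda}-1)\big).$$
On the asymptotic side, the worst diagonal entry of $\widetilde{\mathrm{Var}}_Q$ has order $H^3/\min\{H,\kappa\}$. On the nonasymptotic side, we prove upper and lower bounds that match up to logarithms, with the rates
$$\mathsf R_{\rm sync}(\varepsilon)=\frac{SA}{\varepsilon^2}\Big(H^2+\frac{H^3}{\kappa}\Big),\qquad
\mathsf R_{\rm ad}(\varepsilon)=\frac{SH^3}{\varepsilon^2}+\frac{SAH^2}{\varepsilon^2}\min\Big\{H,1+\frac\varepsilon\lambda\Big\}$$
for synchronous and adaptive sampling respectively.

Up to logarithms, the two savings over $SAH^3/\varepsilon^2$ are
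$$\min\{A,H,1+\lambda\}\qquad\text{and}\qquad\min\{A,H,1+\lambda H/\varepsilon\}.$$
Adaptivity thus multiplies the effective temperature by $H/\varepsilon$. The adaptive saving begins at $\lambda\approx\varepsilon/H$. Up to a factor $\log A$, this is the smallest temperature at which regularization can move the Q-function by $\varepsilon$.

Technically, all upper bounds rest on one observation: a nearly optimal policy can accumulate only a limited Kullback-Leibler (KL) divergence from a suitable reference policy. We prove a concentration inequality that charges sampling error to this budget, simultaneously for all policies. We then show that the estimated policy is itself a reference with a smaller budget, so that the argument can be iterated.

**Paper organization.** Section 2 fixes the setting, and Section 3 treats the asymptotic variance. Section 4 states the lower bounds. Sections 5 and 6 attain them under synchronous and adaptive sampling, and Section 7 lists what remains open. Further related work and complete proofs are in the appendix.

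## 2 PRELIMINARIES

**Regularized MDPs.** Throughout, $S\ge4$, $A\ge2$, $\gamma\in[1/2,1)$ and $\lambda>0$. The letters $c$ and $C$ denote positive universal constants. Rewards $R(s,a)\in[0,1]$ have means $r(s,a)$, and $P$ is the transition kernel.

For a stationary policy $\pi$, write $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. Let $P_\pi$ and $P^\pi$ be the induced kernels on states and on pairs, and put $G_\pi=I-\gamma P_\pi$. The matrix $G_\pi^{-1}$ is nonnegative with row sums $H$. Inequalities, squares and absolute values of vectors are entrywise.

We regard $\mathrm{KL}(\pi\|\nu)$ as a vector indexed by states. With $\mu$ the uniform policy, set
$$D_\pi(\nu)=G_\pi^{-1}\mathrm{KL}(\pi\|\nu),\qquad V^\pi=G_\pi^{-1}\pi r-\lambda D_\pi(\mu).$$
The soft maximum and the softmax policy are
$$(\mathcal LQ)(s)=\lambda\log\Big(\frac1A\sum_ae^{Q(s,a)/\lambda}\Big),\qquad\pi_Q(a|s)\propto e^{Q(s,a)/\lambda}.$$
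The operator $\mathcal L$ is nonexpansive in $\ell_\infty$. For all $Q$ and $\pi$ it satisfies the Gibbs identity
$$\pi Q-\lambda\,\mathrm{KL}(\pi\|\mu)=\mathcal LQ-\lambda\,\mathrm{KL}(\pi\|\pi_Q).\tag{1}$$

Let $Q^*$ solve $Q^*=r+\gamma P\mathcal LQ^*$, and put $V^*=\mathcal LQ^*\in[0,H]^S$ and $\pi^*=\pi_{Q^*}$. The suboptimality of $\pi$ is $g(\pi)=\|V^*-V^\pi\|_\infty$. From (1) and $V^*\ge0$,
$$V^*-V^\pi=\lambda D_\pi(\pi^*),\qquad\lambda D_\pi(\mu)\le H+g(\pi).\tag{2}$$

Li et al. omit the factor $1/A$ in $\mathcal L$. This adds the known constant $\gamma\lambda H\log A$ to $Q^*$ and changes none of our results.

**Sampling models.** A query at $(s,a)$ returns a fresh reward and an independent next state. A *synchronous* algorithm queries each pair $N$ times, so its budget is $SAN$. An *adaptive* algorithm has a fixed budget and may choose each query after seeing the earlier answers.

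The *estimation* task is to output $\widehat Q$ with $\|\widehat Q-Q^*\|_\infty\le\varepsilon$. The *policy* task is to output $\widehat\pi$ with $g(\widehat\pi)\le\varepsilon$. An algorithm solves a task if it succeeds with probability at least $1-\delta$ on every MDP with the given $S,A,\gamma,\lambda$.

**Bellman noise.** For $f\in\mathbb R^S$, let $\sigma_f^2(s,a)$ be the variance of $R(s,a)+\gamma f(s')$ when $s'\sim P(\cdot|s,a)$. Define
$$\widetilde{\mathrm{Var}}_Q=(I-\gamma P^{\pi^*})^{-1}\,\mathrm{diag}(\sigma^2_{V^*})\,(I-\gamma P^{\pi^*})^{-\top}.$$
Let $\bar Q_T$ be the average of $T$ iterates of synchronous regularized Q-learning with step size $t^{-\alpha}$, $\alpha\in(1/2,1)$. Theorem 6.1 of Li et al. (2023) gives $\sqrt T(\bar Q_T-Q^*)\Rightarrow\mathcal N(0,\widetilde{\mathrm{Var}}_Q)$.

**The factor $\kappa$.** The number $\kappa$ is the advantage that one action needs in order to raise the soft maximum by one unit:
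$$\mathcal L(\kappa,0,\dots,0)=1.\tag{3}$$
The inequalities $x\le e^x-1\le xe^x$ and Bernoulli's inequality give
$$\max\{1,\lambda\log(1+A/\lambda)\}\le\kappa\le1+\lambda\log(1+A/\lambda),\qquad\kappa\le\min\{A,1+\lambda\log A\}.$$

## 3 WORST-CASE ASYMPTOTIC VARIANCE OF AVERAGED REGULARIZED Q-LEARNING

Our first result answers the question in the asymptotic regime.

**Theorem 3.1.** *With the supremum taken over all MDPs with the given $S,A,\gamma$,*
$$c\Big(H^2+\frac{H^3}\kappa\Big)\le\sup\|\mathrm{diag}(\widetilde{\mathrm{Var}}_Q)\|_\infty\le3H^2+\frac{6H^3}\kappa.$$

For $\lambda\le1/\log A$ the order is $H^3$, as without regularization. It falls to $H^2$ once $A$ and $\lambda$ are both at least $H$. At any fixed temperature, adding actions makes the hardest coordinate easier, because $\kappa\sim\lambda\log A$ as $A\to\infty$.

**Proof sketch.** A diagonal entry equals $\sum_{s,a}\omega(s,a)^2\sigma^2_{V^*}(s,a)$, where $\omega$ counts discounted visits. The law of total variance gives $\sum\omega\,\sigma_{V^*}^2=O(H^2)$, and the usual bound $\omega\le H$ then yields $H^3$.

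Under regularization, favoring one action has a price. By (2), the optimal policy pays at most $H$ in total, and by (3) this buys only $O(H/\kappa)$ visits to any pair. Appendix B gives the details and a matching example.

## 4 INFORMATION-THEORETIC LOWER BOUNDS

To treat the two tasks together, put
$$\Delta=\varepsilon\quad\text{for estimation},\qquad\Delta=\sqrt{\varepsilon(\varepsilon+\lambda)}\quad\text{for the policy task}.$$

**Theorem 4.1.** *Let $\delta\le1/8$.*

*(a) If $\varepsilon\le cH$, a synchronous algorithm that solves estimation has budget at least $c\,\mathsf R_{\rm sync}(\varepsilon)\log(1/\delta)$.*

*(b) Let $\Delta\le cH/\log A$. An algorithm that solves either task has budget at least $c\,\mathsf R_{\rm ad}(\Delta)/\log^2A$. If it is synchronous, its budget is also at least $c\,\mathsf R_{\rm sync}(\Delta)/\log^2A$.*

**Where the two rates come from.** The synchronous instance has one conspicuous action whose transition probability must be known accurately. An adaptive sampler would find that action and concentrate on it.

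Against adaptive samplers, the important action has to be hidden. Suppose it is used about $\tau$ times and its noise has variance $H^2/\tau$. To change the value by $\varepsilon$, it needs an advantage of about $\lambda+\varepsilon/\tau$, since it must also pay the entropy penalty. Detecting it costs about $H^2\tau/(\lambda\tau+\varepsilon)^2$ samples per action. Over $\tau\in[1,H]$, this cost is largest at $\tau\asymp\min\{H,1+\varepsilon/\lambda\}$. The proof is in Appendix C.

## 5 NONASYMPTOTIC CONVERGENCE UNDER SYNCHRONOUS SAMPLING

Let $\widehat r$ and $\widehat P$ be the empirical rewards and transitions. The *plug-in estimator* solves $\widehat Q=\widehat r+\gamma\widehat P\mathcal L\widehat Q$. Write $\widehat V=\mathcal L\widehat Q$, $\widehat\pi=\pi_{\widehat Q}$ and
$$\iota=\iota(\varepsilon,\delta)=\log\frac{6400\,SAH^2}{\delta\varepsilon}.$$

**Theorem 5.1.** *Let $\varepsilon\in(0,H)$ and $\delta\in(0,1)$. With $N\ge C\iota(H^2+H^3/\kappa)/\varepsilon^2$ samples per pair, the following holds with probability at least $1-\delta$:*
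$$\|\widehat Q-Q^*\|_\infty\le\varepsilon,\qquad g(\widehat\pi)\le\min\{\varepsilon,\,2\iota\varepsilon^2/\lambda\}.\tag{4}$$

**Worst-case behavior.** The theorem has no burn-in term. For estimation it matches Theorem 4.1(a) up to a universal constant when $\delta\le\varepsilon/(SAH^2)$. Without regularization, even accuracy $cH$ requires order $H$ samples per pair. Here logarithmically many suffice once $\kappa\ge H$.

Theorem 5.1 follows from a more general statement, in which the samples may be allocated according to a reference policy $\nu$.

**Proposition 5.1.** *Let $\varepsilon\in(0,H)$, $\delta\in(0,1)$, $m\ge1$ and $u\in[1,\iota]$. Suppose that a policy $\nu$ with full support satisfies*
$$\|D_\pi(\nu)\|_\infty\le um\big(1+g(\pi)/\varepsilon\big)\quad\text{for all }\pi.\tag{5}$$
*With $C_1=2\cdot400^2$, draw*
$$N(s,a)\ge\frac{C_1\iota H^2}{\varepsilon^2}\big(m+He^u\nu(a|s)\big)\tag{6}$$
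*samples at each pair. Then, with probability at least $1-\delta$:*

1. $\|\widehat Q-Q^*\|_\infty\le\varepsilon$;
2. $g(\widehat\pi)\le\min\{\varepsilon,\iota\varepsilon^2/\lambda\}$;
3. $\lambda\|D_\pi(\widehat\pi)\|_\infty\le\varepsilon+2g(\pi)$ *for all $\pi$.*

**Proof sketch.** Let $\xi=\widehat Q-r-\gamma P\widehat V$ be the Bellman residual. Bounding each $|\xi(s,a)|$ separately would lose the cancellation between actions. We instead prove that, for all policies at once,
$$|\pi\xi|\le\frac{\varepsilon}{100}\Big(\frac{\pi\sigma^2_{\widehat V}}{H^2}+\frac{\mathrm{KL}(\pi\|\nu)}{um}+\frac1H\Big).$$
Along the trajectory of a nearly optimal policy, each of the three terms in parentheses sums to $O(1)$. For the first this is the law of total variance, and for the second it is (5). The full proof is in Appendix D.

## 6 RELAXATION OF SYNCHRONOUS SAMPLING

Conclusion 3 of Proposition 5.1 has the same form as its hypothesis (5). The uniform policy has KL budget $H/\lambda$, whereas $\widehat\pi$ has budget $O(\varepsilon/\lambda)$. This suggests sampling in stages.

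Put $\varepsilon_k=2^{-k}H$, and let $J$ be the first index with $\varepsilon_J\le\varepsilon$. Let $\bar\iota=\iota(\varepsilon_J,\delta/2)$ and $\nu_0=\mu$. For $k=1,\dots,J$:

1. At each pair, draw $\big\lceil C_1\bar\iota H^2\varepsilon_k^{-2}\big(1+2\varepsilon_k/\lambda+eH\nu_{k-1}(a|s)\big)\big\rceil$ fresh samples.
2. Compute the plug-in estimator from these samples, and let $\nu_k$ be its softmax policy.

The algorithm returns the last estimator and its policy. If $\lambda\le\varepsilon/H$, we use the synchronous estimator of Theorem 5.1 instead.

**Theorem 6.1.** *For all $\varepsilon\in(0,H)$ and $\delta\in(0,1)$, this algorithm uses at most $C\iota\,\mathsf R_{\rm ad}(\varepsilon)$ samples. Its output satisfies (4) with probability at least $1-\delta$.*

The theorem covers $\varepsilon\gg\lambda$, where an $\varepsilon$-accurate Q-function does not determine $\pi^*$ even approximately. The sampling rule needs only conclusion 3, which survives in that regime.

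**Corollary 6.1.** *Let $\delta\le1/8$ and $\Delta\le cH/\log A$. For both tasks, the minimax budget is $\widetilde\Theta(\mathsf R_{\rm sync}(\Delta))$ under synchronous sampling and $\widetilde\Theta(\mathsf R_{\rm ad}(\Delta))$ under adaptive sampling, where $\widetilde\Theta$ hides powers of $\iota(\Delta,\delta)$. In particular, the minimax cost of learning an $\varepsilon$-optimal regularized policy is*
$$\widetilde\Theta\Big(\frac{SH^3}{\varepsilon(\varepsilon+\lambda)}+\frac{SAH^3}{\varepsilon(\varepsilon+\lambda H)}\Big).$$

**Comparison with previous bounds.** Liu (2026) shows that the plug-in policy is $\varepsilon$-optimal after $\widetilde O\big(H^3/(\varepsilon\max\{\varepsilon,\lambda\})+H\big)$ samples per pair, for any reference policy. That paper also gives a matching lower bound for $\varepsilon\lesssim\min\{H,H^2/\lambda\}$. Its rate depends on the two spaces only through the number of pairs.

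Both of our policy rates reduce to that rate when $A$ is bounded. For larger $A$ they are smaller, by the factors $\min\{H,\kappa\}$ and $\min\{A,H,1+\lambda H/\Delta\}$ respectively. For example, when $A\ge H$ and $\varepsilon\le\lambda$, adaptive sampling lowers $SAH^3/(\lambda\varepsilon)$ to $SAH^2/(\lambda\varepsilon)$, however small $\lambda$ is.

## 7 DISCUSSION

We have determined the worst-case asymptotic variance of averaged regularized Q-learning and shown that it governs the synchronous minimax rate. We have also found the adaptive minimax rate, which can be smaller by a factor of order $\min\{A,H\}$. No polynomial gap of this kind exists without regularization.

Two questions remain. First, our finite-sample guarantees concern a model-based estimator. For averaged Q-learning we obtain the improved variance only asymptotically, and we do not know whether a model-free method attains these rates at every accuracy. Second, the bounds for adaptive sampling and for the policy task match only up to logarithmic factors.

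## A RELATED WORK

**Sample complexity without regularization.** The $H^3$ rate of Azar et al. (2013) was extended to policy learning and to larger $\varepsilon$ by Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). Zurek and Chen (2026) determine the logarithmic factor for nonadaptive sampling. Zanette et al. (2019) sample adaptively and pay less for actions with large suboptimality gaps. Theorem 6.1 is close to their result in spirit, but its saving holds on every MDP.

**Regularized MDPs.** Kozuno et al. (2022) use regularization as a tool for the unregularized problem. Grill et al. (2019) and Meunier et al. (2025) use smoothness to estimate regularized values at a cost independent of the number of states. Rates of order $1/(\lambda\varepsilon)$ for policies appear in Tiapkin et al. (2023), Zhao et al. (2024) and Liu (2026). That dependence on $\varepsilon$ is theirs; our contribution is the joint dependence on $H$, $A$ and $\lambda$. Rubtsov et al. (2026) give rates of Gaussian approximation for averaged regularized Q-learning.

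**Techniques.** Lemma B.1 is a one-sided form of the total variance argument of Azar et al. (2013). Freezing the value of one state to restore independence is the absorbing-state method of Agarwal et al. (2020). Halving the error in stages follows Sidford et al. (2018). Lemma E.1 is of PAC-Bayesian type (see Seldin et al., 2012), with independence across actions used to shrink the confidence term. The lower bounds adapt the self-loop construction of Azar et al. and use the methods of Le Cam and Assouad.

## B PROOF OF THEOREM 3.1

**Lemma B.1.** *Let $f\in[0,H]^S$ and $b\ge0$ satisfy $f\le b+\gamma P_\pi f$. Then*
$$G_\pi^{-1}\pi\sigma_f^2\le H/4+2H\,G_\pi^{-1}b.$$

*Proof.* Put $y=\gamma P_\pi f\in[0,H]^S$, so that $f^2-y^2\le2Hb$. Rewards have variance at most $1/4$. By Jensen's inequality,
$$\pi\sigma_f^2\le\tfrac14+\gamma^2P_\pi(f^2)-y^2\le\tfrac14+2Hb-G_\pi(f^2).$$
Apply $G_\pi^{-1}$ and drop the term $-f^2$. ∎

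### B.1 Upper Bound

Fix $(s_0,a_0)$, and let $\omega$ be the corresponding row of $(I-\gamma P^{\pi^*})^{-1}$. Then
$$\omega(s,a)=1\{(s,a)=(s_0,a_0)\}+\bar\omega(s)\pi^*(a|s),\qquad\bar\omega=\gamma P(\cdot|s_0,a_0)\,G_{\pi^*}^{-1}.$$
We have $\sum_s\bar\omega(s)\le H$, and (2) gives $\lambda\sum_s\bar\omega(s)\mathrm{KL}(\pi^*\|\mu)(s)\le H$. By (1) and (3),
$$\kappa\,\pi^*(a|s)\le1+\lambda\,\mathrm{KL}(\pi^*\|\mu)(s).$$
Hence $\omega\le1+2H/\kappa$.

Lemma B.1 with $f=V^*$, $\pi=\pi^*$ and $b=1$ gives $\sum\omega\,\sigma^2_{V^*}\le H^2/4+H/4+2H^2\le3H^2$. Therefore $\sum\omega^2\sigma_{V^*}^2\le3H^2(1+2H/\kappa)$.

### B.2 Lower Bound

All our examples have deterministic rewards and two absorbing states: $\top$ with reward $1$ and value $H$, and $\bot$ with reward and value $0$. Unused states have reward $0$ and lead to $\bot$.

A pair that moves to $\top$ or $\bot$ with equal probabilities has variance $\gamma^2H^2/4\ge H^2/16$. This proves the bound if $\kappa>H/8$. Assume now that $\kappa\le H/8$.

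Consider a state $x$ with reward $0$. Action $1$ moves to $\top$ with probability $q$ and otherwise stays at $x$. All other actions stay at $x$. For $t\in[1/4,1/2]$, choose
$$q=q(t)=\frac{\varphi(t)}{\gamma H(1-t)},\qquad\varphi(t)=\lambda\log\big(1+A(e^{t/\lambda}-1)\big).$$
Since $\mathcal L(\varphi(t),0,\dots,0)=t$, the Bellman equation is solved by $V^*(x)=tH$. In particular $Q^*(x,2)=\gamma tH$.

The function $\varphi$ is the inverse of an increasing convex function, so it is increasing and concave. Also $\varphi(0)=0$ and $\varphi(1)=\kappa$. Thus $t\varphi'(t)\le\varphi(t)\le\kappa$, and
$$q\le\frac{4\kappa}H\le\frac12,\qquad0<(\log q)'\le\frac1t+\frac1{1-t}\le6.\tag{7}$$

Differentiating the Bellman equation in $q$ gives
$$(I-\gamma P^{\pi^*})\,\partial_qQ^*=\gamma\big(H-V^*(x)\big)\mathbf 1_{(x,1)}.$$
The only nonzero entry of $\sigma^2_{V^*}$ is $\gamma^2(H-V^*(x))^2q(1-q)$, at $(x,1)$. So $\widetilde{\mathrm{Var}}_Q=q(1-q)\,\partial_qQ^*(\partial_qQ^*)^\top$. By (7), its diagonal entry at $(x,2)$ is
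$$\frac{\gamma^2H^2q(1-q)}{q'(t)^2}\ge\frac{\gamma^2H^2(1-q)}{36q}\ge\frac{H^3}{1152\,\kappa}.\qquad∎$$

## C PROOF OF THE INFORMATION-THEORETIC LOWER BOUNDS

Put $d=40\Delta$. Besides $\top$ and $\bot$, we use $L=\lfloor(S-2)/2\rfloor\ge S/5$ pairs of states $(x_i,y_i)$.

Consider two MDPs that differ only in their kernels $P$ and $P'$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the algorithm's history, and let $n(s,a)$ count its queries. The divergence decomposition states that
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{s,a}\mathbb E[n(s,a)]\,\mathrm{KL}\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big).\tag{8}$$
The Bretagnolle-Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $F$. For both facts see Lattimore and Szepesvári (2020, Lemma 15.1 and Theorem 14.2).

Call the two MDPs *separated* if no output is correct for both. In that case, an algorithm that solves the task has
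$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.\tag{9}$$
We also use the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

### C.1 Separating Two MDPs

Suppose that $V^*(x_i)$ equals $v_0$ in one MDP and $v_1\ge v_0+d$ in the other. Since $\mathcal L$ is nonexpansive, the MDPs are separated for estimation.

For the policy task, give $y_i$ reward $0$ and let $\lfloor A/2\rfloor$ of its actions lead to $x_i$. The other actions lead to $\top$ with probability $(v_0+v_1)/(2H)$ and to $\bot$ otherwise. These transitions are the same in both MDPs. Up to a common constant, the two Q-vectors at $y_i$ equal $\mp t$ on the first group of actions and $0$ on the second, where $t=\gamma(v_1-v_0)/2\ge10\Delta$.

Let $\theta=\lfloor A/2\rfloor/A\in[1/3,1/2]$. By (2), $g(\pi)\ge\lambda\,\mathrm{KL}(\pi\|\pi^*)(y_i)$. Adding (1) for the two MDPs shows that the two suboptimalities of any policy sum to at least
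$$\lambda\log\Big(1+2\theta(1-\theta)\big(\cosh\tfrac t\lambda-1\big)\Big)\ge\frac49\lambda\log\cosh\frac t\lambda\ge\frac29\cdot\frac{t^2}{\lambda+t}>2\varepsilon.$$
The first step uses concavity of the logarithm, and the second follows by integrating $\tanh z\ge z/(1+z)$. The last uses $t\ge10\Delta$, $\varepsilon\le\Delta$ and $\varepsilon\lambda\le\Delta^2$. So the MDPs are separated for this task too.

### C.2 The Term $H^3/\kappa$

Let $\kappa\le H/8$. Use the state of Appendix B.2 with $q_0=q(1/2-d/H)$ and $q_1=q(1/2)$. The two values differ by $d$. By (7),
$$\mathrm{KL}\big(\mathrm{Ber}(q_0)\|\mathrm{Ber}(q_1)\big)\le2q_1\log^2(q_1/q_0)\le288\,\kappa d^2/H^3.$$
By (8) and (9), a synchronous algorithm for either task needs $N\ge cH^3\log(1/\delta)/(\kappa\Delta^2)$. If $\kappa>H/8$, this term is dominated by the $H^2$ term obtained next.

### C.3 Bounds for Adaptive Algorithms

Fix $\tau\in[1,H]$ and $\beta\in\mathbb R^A$ with $\tau\|\beta\|_\infty\le H/8$. Put $b_a=\tau\beta_a/(\gamma H)\in[-1/4,1/4]$. Give $x_i$ reward $1/2$. Under action $a$, it stays put with probability $1-1/\tau$ and moves to $\top$ and $\bot$ with probabilities $(1/2\pm b_a)/\tau$.

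Writing $V^*(x_i)=H/2+w$, the Bellman equation gives
$$Q^*(x_i,a)=\frac H2+\gamma\Big(1-\frac1\tau\Big)w+\beta_a,\qquad w=\frac{\mathcal L\beta}{1/H+\gamma/\tau}.$$
Thus $w\ge\tau\mathcal L\beta/2$ when $\beta\ge0$. Changing $\beta_a$ to $\beta_a'$ gives a divergence of at most
$$22\,\tau(\beta_a-\beta_a')^2/H^2\tag{10}$$
per query at $(x_i,a)$.

In the first three constructions, the baseline has $\beta=0$ at every $x_i$, and each alternative changes one state. In all four, the condition $\tau\|\beta\|_\infty\le H/8$ follows from the assumed range of $\Delta$.

**(i) Estimation.** Take $\tau=1$ and $\beta=d\mathbf 1_a$. Then $Q^*(x_i,a)$ changes by $d$. Apply (8)–(10) and sum over $(i,a)$. The budget is at least $cSAH^2\log(1/\delta)/\Delta^2$. Together with Appendix C.2, this proves part (a).

**(ii) Both tasks.** Take $\tau=H$ and $\beta\equiv2d/H$, so that $w\ge d$. Each query at $x_i$ contributes divergence at most $88d^2/H^3$. Summing over $i$, the budget is at least $cSH^3/\Delta^2$.

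**(iii) Both tasks, when $d\ge\lambda$.** Take $\tau=\min\{H,1+\Delta/\lambda\}$ and $\beta=(\lambda\log A+2d/\tau)\mathbf 1_a$. Then $\mathcal L\beta\ge2d/\tau$, so $w\ge d$. The value $w$ does not depend on $(i,a)$, so one baseline serves all alternatives. Since $\tau\beta_a\le C\Delta\log A$, summing over $(i,a)$ shows that the budget is at least $cSAH^2\tau/(\Delta^2\log^2A)$.

**(iv) The policy task, when $d<\lambda$.** Take $\tau=1$. At each $x_i$, form $\lfloor A/2\rfloor$ pairs of actions. Give pair $j$ the bonuses $z_{ij}(d,-d)$, where the signs $z_{ij}$ are independent and uniform. A leftover action has bonus $0$. Within a pair, the two optimal probabilities differ by at least
$$\frac{2\sinh(d/\lambda)}{A\cosh1}\ge\frac d{\lambda A}.$$

Guess $z_{ij}$ from the order of the two probabilities under $\widehat\pi$. If $g(\widehat\pi)\le\varepsilon$, then (2) and Pinsker's inequality give
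$$\|\widehat\pi(\cdot|x_i)-\pi^*(\cdot|x_i)\|_1\le\sqrt{2\varepsilon/\lambda}\le\sqrt2\,\Delta/\lambda.$$
So at most $\sqrt2A/40\le\lfloor A/2\rfloor/9$ guesses are wrong at each state. The average error probability of the guesses is therefore at most $1/8+1/9<1/4$.

Compare the law of the history under $z$ with its law after flipping $z_{ij}$. Averaged over $z,i,j$, their total variation distance must be at least $1/2$. By the inequalities of Pinsker and Jensen, their average divergence is at least $1/2$. For a budget $n$, (8) and (10) bound this average by $88nd^2/(H^2L\lfloor A/2\rfloor)$. Hence $n\ge cSAH^2/\Delta^2$.

When $d<\lambda$ we have $1+\Delta/\lambda\le2$. So (i)–(iv) prove the adaptive bound in (b). Its synchronous bound follows from Appendix C.2 and $\mathsf R_{\rm ad}(\Delta)\ge SAH^2/\Delta^2$. ∎

## D PROOF OF THE UPPER BOUNDS

### D.1 Proof of Proposition 5.1

Define
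$$\xi=\widehat r-r+\gamma(\widehat P-P)\widehat V,\qquad\Psi_\pi=\frac{\pi\sigma^2_{\widehat V}}{H^2}+\frac{\mathrm{KL}(\pi\|\nu)}{um}+\frac1H.$$

**Step 1: Uniform control of the residual.** We claim that, with probability at least $1-\delta$, for all $\pi$,
$$\|\xi\|_\infty\le\frac\varepsilon{100},\qquad|\pi\xi|\le\frac\varepsilon{100}\Psi_\pi,\qquad\pi(\xi^2)\le\iota\Big(\frac\varepsilon{100}\Big)^2\Psi_\pi.\tag{11}$$

For a state $s$ and $z\in[0,H]$, let $f^{s,z}$ solve
$$f(s)=z,\qquad f(s')=\mathcal L(\widehat r+\gamma\widehat Pf)(s')\quad\text{for }s'\ne s.$$
This is the fixed point of a contraction on $[0,H]^S$, and it is independent of the samples drawn at $s$. The contraction property gives $\|f^{s,z}-f^{s,z'}\|_\infty\le|z-z'|$. By uniqueness, $\widehat V=f^{s,\widehat V(s)}$.

Let $b=\varepsilon/400$ and $\zeta=b/H$. Take a grid of spacing $\zeta$ in $[0,H]$; it has at most $800H^2/\varepsilon$ points. For each $s$ and each grid point $z$, condition on the samples at the other states and apply Lemma E.2 to
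$$x_a=\big(\widehat r-r+\gamma(\widehat P-P)f^{s,z}\big)(s,a).$$
The sample size condition of that lemma is (6). The total failure probability is at most $6400\,SAH^2e^{-\iota}/\varepsilon=\delta$.

Now choose $z$ within $\zeta$ of $\widehat V(s)$. Then $|\xi(s,a)-x_a|\le2\zeta$ and $\sigma^2_{f^{s,z}}\le2\sigma^2_{\widehat V}+2\zeta^2$. Since $\zeta\le1$ and $H\ge2$, the quantity $\psi$ of Lemma E.2, evaluated at $\pi(\cdot|s)$, is at most $2\Psi_\pi(s)$. Using $\Psi_\pi\ge1/H$, we obtain
$$|\xi|\le2b,\qquad|\pi\xi|\le2b\Psi_\pi+2\zeta\le4b\Psi_\pi,\qquad\pi(\xi^2)\le8\iota b^2\Psi_\pi+8\zeta^2\le16\iota b^2\Psi_\pi.$$
This is (11). The rest of the proof is deterministic.

**Step 2: Summation along a policy.** We have $\widehat Q=r+\gamma P\widehat V+\xi$. By (1), for every $\pi$,
$$\widehat V=\pi r-\lambda\,\mathrm{KL}(\pi\|\mu)+\gamma P_\pi\widehat V+\pi\xi+\lambda\,\mathrm{KL}(\pi\|\widehat\pi),\tag{12}$$
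and therefore
$$\widehat V-V^\pi=G_\pi^{-1}\pi\xi+\lambda D_\pi(\widehat\pi).\tag{13}$$

Put $T_\pi=\|G_\pi^{-1}\Psi_\pi\|_\infty$ and $X_\pi=\|G_\pi^{-1}|\pi\xi|\|_\infty\le\varepsilon T_\pi/100$. Since $\widehat V\le H$ and $V^\pi\ge-g(\pi)$, (13) gives $\lambda D_\pi(\widehat\pi)\le H+g(\pi)+X_\pi$.

By (12), $\widehat V\le1+|\pi\xi|+\lambda\,\mathrm{KL}(\pi\|\widehat\pi)+\gamma P_\pi\widehat V$. Lemma B.1 then yields
$$G_\pi^{-1}\pi\sigma^2_{\widehat V}\le5H^2+2Hg(\pi)+4HX_\pi.$$
With (5) and $\varepsilon<H$, this implies $T_\pi\le7+3g(\pi)/\varepsilon+T_\pi/25$. Hence
$$T_\pi\le8+4g(\pi)/\varepsilon,\qquad X_\pi\le0.08\,\varepsilon+0.04\,g(\pi).\tag{14}$$

**Step 3: Estimation error and the new reference.** Taking $\pi=\pi^*$ in (13) gives $\widehat V\ge V^*-0.08\varepsilon$. Taking $\pi=\widehat\pi$ gives $\|\widehat V-V^{\widehat\pi}\|_\infty\le X_{\widehat\pi}$. So $g(\widehat\pi)\le0.16\varepsilon+0.04g(\widehat\pi)$. It follows that
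$$g(\widehat\pi)\le\varepsilon/6,\qquad T_{\widehat\pi}\le9,\qquad X_{\widehat\pi}\le0.09\varepsilon.$$

Since $V^{\widehat\pi}\le V^*$, the error $W=\widehat V-V^*$ satisfies $\|W\|_\infty\le0.09\varepsilon$. The error $E=\widehat Q-Q^*=\xi+\gamma PW$ then satisfies $\|E\|_\infty\le0.1\varepsilon$, which proves conclusion 1.

Finally, (13) and (14) give $\lambda D_\pi(\widehat\pi)\le\|W\|_\infty+g(\pi)+X_\pi\le\varepsilon+2g(\pi)$, which is conclusion 3.

**Step 4: The quadratic bound.** Conclusion 2 is already proved if $\varepsilon>\lambda$, so assume $\varepsilon\le\lambda$. Put
$$U(s,a)=E(s,a)-W(s)=\lambda\log\frac{\widehat\pi(a|s)}{\pi^*(a|s)},\qquad h=\widehat\pi U=\lambda\,\mathrm{KL}(\widehat\pi\|\pi^*).$$
We have $|U|\le\lambda$ and $\widehat\pi e^{-U/\lambda}=1$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\lambda h\le\widehat\pi(U^2)$.

Since $\widehat\pi E=W+h$, we have $\widehat\pi(U^2)=\widehat\pi(E^2)-W^2-2Wh$. At each pair $(s,a)$,
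$$E^2=(\gamma PW)^2+2\xi E-\xi^2\le\gamma P(W^2)+2\xi W(s)+\tfrac12U^2+\xi^2.$$
Combining these relations,
$$\tfrac12\lambda h\le\tfrac12\widehat\pi(U^2)\le-G_{\widehat\pi}(W^2)+\widehat\pi(\xi^2)+2|W|\,|\widehat\pi\xi|+2|W|h.$$

Because $2|W|\le\lambda/4$, the last term can be absorbed on the left. Apply $G_{\widehat\pi}^{-1}$ and use (2), (11) and $T_{\widehat\pi}\le9$:
$$g(\widehat\pi)=\|G_{\widehat\pi}^{-1}h\|_\infty\le\frac{36}\lambda\big(10^{-4}\iota+0.0018\big)\varepsilon^2\le\frac{\iota\varepsilon^2}\lambda.\qquad∎$$

### D.2 Proof of Theorem 5.1

Take $\nu=\mu$ and $\ell=\min\{1/\lambda,\log A\}$. By (2) and $\mathrm{KL}(\pi\|\mu)\le\log A$, condition (5) holds with $m=\max\{1,H\ell/u\}$. It suffices to find $u\in[1,\iota]$ with
$$\ell/u\le4/\kappa,\qquad e^u/A\le6/\kappa,$$
for then the last factor in (6) is at most $1+10H/\kappa$.

If $\lambda<1$, take $u=\max\{1,\frac12\log A\}$. Then $\ell/u\le4/(1+\lambda\log A)\le4/\kappa$. Also $e^u\le e\sqrt A$ and $\kappa\le1+\log A\le2\sqrt A$, which gives the second bound.

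If $\lambda\ge1$, take $u=\max\{1,\kappa/(2\lambda)\}$, so that $\ell/u\le2/\kappa$. With $t=A(e^{1/\lambda}-1)\le2A/\lambda$,
$$\kappa e^{\kappa/(2\lambda)}=\lambda\sqrt{1+t}\,\log(1+t)\le\lambda t\le2A.$$
Together with $\kappa\le A$, this gives $e^u/A\le e/\kappa$.

In both cases $u\le\max\{1,\frac12\log(1+2A)\}\le\iota$. ∎

### D.3 Proof of Theorem 6.1

If $\lambda\le\varepsilon/H$, then $\mathsf R_{\rm sync}(\varepsilon)\le2\mathsf R_{\rm ad}(\varepsilon)$ and Theorem 5.1 applies.

Otherwise, put $\delta_k=\delta\varepsilon_J/(2\varepsilon_k)$. Then $\sum_{k=1}^J\delta_k\le\delta$ and $\iota(\varepsilon_k,\delta_k)=\bar\iota\le2\iota$. We show by induction that
$$\lambda\|D_\pi(\nu_k)\|_\infty\le\varepsilon_k+2g(\pi)\quad\text{for all }\pi.$$
For $k=0$ this follows from (2). If it holds for $k-1$, then $\nu_{k-1}$ satisfies (5) at accuracy $\varepsilon_k$, with $u=1$ and $m=1+2\varepsilon_k/\lambda$. Conditionally on the earlier stages, Proposition 5.1 applies with failure probability $\delta_k$. Its conclusion 3 is the claim for $k$. At $k=J$, conclusions 1 and 2 give (4).

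Since $\nu_{k-1}(\cdot|s)$ sums to one, stage $k$ always uses at most
$$2C_1\bar\iota\,SH^2\varepsilon_k^{-2}\big(A+2A\varepsilon_k/\lambda+eH\big)$$
samples. Summing the geometric series and using $\varepsilon_J>\varepsilon/2$ gives a total of at most $C\iota SH^2(A+A\varepsilon/\lambda+H)/\varepsilon^2$. As $\varepsilon/\lambda<H$, this is $O(\iota\,\mathsf R_{\rm ad}(\varepsilon))$. ∎

### D.4 Proof of Corollary 6.1

The lower bounds are Theorem 4.1(b). The upper bounds for estimation are Theorems 5.1 and 6.1.

For the policy task with $\varepsilon\ge\lambda$, apply those theorems at accuracy $\varepsilon\ge\Delta/\sqrt2$. If $\varepsilon<\lambda$, apply them at an accuracy $\varepsilon'\le\Delta$ with $2\iota(\varepsilon',\delta)\varepsilon'^2=\varepsilon\lambda$, which exists by continuity. Then (4) gives $g(\widehat\pi)\le\varepsilon$, and $\Delta^2/\varepsilon'^2=O(\iota(\Delta,\delta))$.

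The explicit formula follows by evaluating $\mathsf R_{\rm ad}(\Delta)$ in the same two cases. ∎

## E A CONCENTRATION INEQUALITY UNIFORM OVER POLICIES

Fix a positive probability vector $\nu$ on the actions, together with $m\ge1$ and $1\le u\le\iota$. Put $w_a=m+He^u\nu_a$.

**Lemma E.1.** *Let $y_1,\dots,y_A$ be independent, with $\mathbb E\exp(2\iota w_ay_a)\le1$ for each $a$. With probability at least $1-(A+1)e^{-\iota}$, every probability vector $p$ satisfies*
$$\sum_ap_ay_a\le\frac{\mathrm{KL}(p\|\nu)}{um}+\frac1H.$$

*Proof.* Put
$$Y_a=um\,y_a,\qquad k_a=\frac{2\iota w_a}{um}\ge2,\qquad c_a=\frac{\iota H\nu_a}{um}.$$
Then $\mathbb Ee^{k_aY_a}\le1$, so $\mathbb P(Y_a>u)\le e^{-k_au}\le e^{-2\iota}$.

Consider the increasing function $F_a(t)=\exp\big(c_a(t^{1/k_a}-1)\big)$. Its second derivative has the sign of $c_at^{1/k_a}-(k_a-1)$. Since $c_ae^u\le k_a/2\le k_a-1$, it is concave on $(0,e^{k_au}]$. Jensen's inequality gives
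$$\mathbb E\exp\big(c_a(e^{Y_a\wedge u}-1)\big)=\mathbb EF_a\big(e^{k_a(Y_a\wedge u)}\big)\le F_a(1)=1.$$

By independence and Markov's inequality, $\sum_ac_a(e^{Y_a\wedge u}-1)\le\iota$ with probability at least $1-e^{-\iota}$. If in addition every $Y_a\le u$, then $\sum_a\nu_ae^{Y_a}\le1+um/H$. On this event, the Gibbs inequality gives
$$\sum_ap_aY_a\le\mathrm{KL}(p\|\nu)+\log\sum_a\nu_ae^{Y_a}\le\mathrm{KL}(p\|\nu)+\frac{um}H$$
for every $p$. Divide by $um$. ∎

**Lemma E.2.** *Let $0<b\le H$. For each $a$, let $x_a$ be the centered mean of $N_a\ge2\iota H^2w_a/b^2$ i.i.d. variables in $[0,H]$ with variance $v_a$, independently across $a$. Define*
$$\psi(p)=\frac{\sum_ap_av_a}{H^2}+\frac{\mathrm{KL}(p\|\nu)}{um}+\frac1H.$$
*With probability at least $1-8Ae^{-\iota}$, for every probability vector $p$,*
$$\max_a|x_a|\le b,\qquad\Big|\sum_ap_ax_a\Big|\le b\,\psi(p),\qquad\sum_ap_ax_a^2\le2\iota b^2\,\psi(p).$$

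*Proof.* By Hoeffding's inequality, $|x_a|\le b/\sqrt{w_a}$ for all $a$, except with probability $2Ae^{-4\iota}$. This gives the first bound.

Let $t=2\iota w_a/b$, so that $tH/N_a\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{\pm tx_a}\le\exp(t^2v_a/N_a)\le\exp(2\iota w_av_a/H^2).$$
Lemma E.1 therefore applies to $y_a=\pm x_a/b-v_a/H^2$, which gives the second bound.

Finally, let $Z_a=\min\{1,w_ax_a^2/b^2\}$. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb Ee^{Z_a}\le\exp\Big(\frac{2w_av_a}{N_ab^2}\Big)\le\exp(2\iota w_av_a/H^2).$$
So Lemma E.1 applies to $y_a=Z_a/(2\iota w_a)-v_a/H^2$. On the Hoeffding event, $Z_a=w_ax_a^2/b^2$, which gives the third bound.

The total failure probability is at most $3(A+1)e^{-\iota}+2Ae^{-4\iota}\le8Ae^{-\iota}$. ∎
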